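# Sum-of-Squares Recovery from Nice Quadratic Observations, Without Golfing

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the recovery theorem of Barak, Hopkins, Jain, Kothari and Sahai (EUROCRYPT 2019). Let $x$ be uniform in $\{-t,\dots,t\}^n$ with $t\le n^{O(1)}$. Draw homogeneous quadratic polynomials independently from a distribution whose coefficients are integers, are pairwise independent with unit variance, and always lie within Euclidean distance $O(n)$ of their mean. Then, with probability $1-n^{-\log n}$, trace minimization recovers $\pm x$ in polynomial time from the values of $O(n\log^6 n)$ such polynomials. We measure the norm bound from the mean, as the original proof requires; the original wording, read literally, has a counterexample.

The earlier proof relies on Gross's low-rank recovery theorem, which builds an approximate dual certificate in logarithmically many rounds of "golfing". We write down an exact certificate in one formula and verify it with three applications of the matrix Bernstein inequality. No recovery theorem is assumed.

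## 1 Introduction

How hard is it to find an integer vector $x$ from the values of slightly more than $n$ random quadratic polynomials at $x$? The question entered the study of indistinguishability obfuscation in 2018, when Ananth, Jain and Sahai [2], Agrawal [1], and Lin and Matt [15] proposed constructions based on weak pseudorandom generators of degree two. Barak, Hopkins, Jain, Kothari and Sahai [4] attacked these proposals with the degree-two sum-of-squares program. Their main theorem says that $n(\log n)^{O(1)}$ polynomials suffice for recovery whenever the polynomials come from a *nice* distribution. This class includes both dense and very sparse random polynomials.

The proof in [4] is a reduction. It draws an auxiliary pool of $n^{10}$ polynomials and argues that the pool is nearly isotropic and is incoherent with $x$. It then invokes a theorem of Gross [11], in an extension to overcomplete and approximately orthonormal systems that is stated without a separate proof. Most of the difficulty lies in that last step. In this note we replace the whole argument by a direct one.

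### 1.1 Earlier proofs of low-rank recovery

For dense independent Gaussian or Bernoulli coefficients, recovery follows from the restricted isometry property, by the work of Recht, Fazel and Parrilo [18]. Nice distributions need not have this property, since they include the sampling of single entries, that is, matrix completion.

In that setting the standard tool is a *dual certificate*. Candès and Recht [7] defined one by least squares and expanded it in a Neumann series. Candès and Tao [8] reached near-linear sample size through a long moment computation. Gross's *golfing scheme* [11] simplified this greatly. Recht's version for entry sampling [17] is the simplest earlier proof we know, and golfing remains the method of recent expositions [3,10].

Golfing splits the sample into $\Theta(\log n)$ batches, each of which reduces the error left by the previous ones. Every round needs three concentration estimates: the residual shrinks in Frobenius norm, the residual shrinks in an incoherence norm, and the new term has small operator norm. A further argument shows that the resulting approximate certificate is good enough.

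Later work has sharpened the sample size for entry sampling, using leave-one-out analysis [9], trace moments [13], and U-statistics [20]. These arguments are more involved and do not treat general nice distributions.

### 1.2 Our results

For $q(x)=\sum_{i\le j}q_{ij}x_ix_j$, let $\|q\|$ be the Euclidean norm of the coefficient vector.

**Definition 1 (Nice distributions, after [4]).** *A distribution $\mathcal Q$ on homogeneous quadratic polynomials in $n$ variables with integer coefficients is* nice*, with constant $C=O(1)$, if*

- *the coefficients $q_{ij}$, $i\le j$, are pairwise independent and have variance $1$;*
- *every $q$ in the support satisfies $\|q-\mathbb Eq\|^2\le C\,\mathbb E\|q-\mathbb Eq\|^2$.*

**Theorem 1 (Theorem 2 of [4]).** *There are an absolute constant $K$ and a polynomial-time algorithm, based on the degree-two sum-of-squares program, for which the following holds. Let $\mathcal Q$ be nice with constant $C$, let $1\le t\le n^{O(1)}$, let $n$ be large enough, and let $m\ge KCn\log^6n$. Draw $x$ uniformly from $\{-t,\dots,t\}^n$ and draw $q_1,\dots,q_m$ from $\mathcal Q$, all independently. With probability at least $1-n^{-\log n}$, the algorithm outputs the pair $\pm x$ on input $(q_1,\dots,q_m,q_1(x),\dots,q_m(x))$.*

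The semidefinite program, the sample size $n(\log n)^{O(1)}$ and the failure probability are those of [4]. The statement departs from the wording there in two places, and in both the literal wording is false.

*On the sign.* The theorem in [4] says that the output is $x$. Since $q(x)=q(-x)$ for homogeneous $q$, only the pair $\pm x$ can be determined.

*On the mean.* The norm condition in [4] is written as $\|q\|^2\le C\,\mathbb E\|q\|^2$. This agrees with ours for mean-zero distributions, and it implies ours whenever $\|\mathbb Eq\|=O(n)$. The proof in [4] begins by passing to the difference of two samples and uses that this difference is again nice. Up to the value of $C$, that is exactly our condition.

Some such condition is necessary. Let each coefficient independently equal $n^3$, except that with probability $n^{-6}$ it is replaced by a uniform element of $\{0,2n^3\}$. The variances are $1$, and $\|q\|^2\le4\,\mathbb E\|q\|^2$ always holds. Yet if $m\le n^3$, then with probability at least $1-1/n$ every sample is the polynomial $n^3\sum_{i\le j}x_ix_j$. The input then takes only polynomially many values and cannot determine $\pm x$.

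*On the distribution of $x$.* We use that the signs of the coordinates are uniform and independent given their magnitudes, and that no coordinate is much larger than average. A remark in [4] suggests an extension to arbitrary sub-Gaussian vectors. That extension is not part of their theorem, and we do not treat it.

## 2 Our techniques

Write $q_i(x)=\langle Q_i,xx^\top\rangle$ with $Q_i$ symmetric, and put $u=x/\|x\|$. A dual certificate is a matrix $Y$ in the span of the $Q_i$ such that
$$Yu=u\qquad\text{and}\qquad\|Y-uu^\top\|\le 1/2 .$$
Each requirement is easy to meet alone. Least squares on one batch of $k$ samples gives a linear map $L$ into their span with $L(z)u=z$ for every vector $z$, so $L(u)$ meets the first. A weighted average $Y_0$ of another batch concentrates around $uu^\top$, so it meets the second. We take
$$Y=Y_0-L(Y_0u-u),$$
which satisfies $Yu=u$ identically.

The difficulty is that $L$ can stretch a vector by a factor of order $\sqrt n$, so a worst-case bound on the correction is useless. But $Y_0u-u$ is not a worst-case vector. It is an average of terms independent of $L$, and its variance is spread over all $n$ directions. On such a vector $L$ is small, because the bound of order $\sqrt n$ holds even in a Frobenius sense, which is inequality (2) below. Once $L$ is fixed, $Y$ is a single average of independent matrices, and one application of matrix Bernstein finishes the construction. There is no iteration, no incoherence of residuals to maintain, and no auxiliary pool.

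Several ingredients are borrowed. The certificate criterion and the use of least squares come from [7,8]. Independent batches come from Gross [11], and $Y_0$ is essentially his first golfing step. Fuchs et al. [10] showed that golfing can be modified to end in an exact certificate. Yan et al. [20, Lemma 4] remove a residual by least squares after first making it polynomially small. In robust PCA, Candès, Li, Ma and Wright [6] control a least-squares term through independent random signs, a role played here by the second batch. What we have not seen before is that the correction can be made after a single step, by placing it inside the concentration inequality.

## 3 Preliminaries

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. The symmetric matrix $Q$ of a polynomial $q$ has $Q_{ii}=q_{ii}$ and $Q_{ij}=Q_{ji}=q_{ij}/2$ for $i<j$. Thus $\|Q\|\le\|Q\|_F\le\|q\|$.

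Besides Hoeffding's inequality [14], we use two standard tail bounds.

**Fact 1 (Matrix Bernstein).** *Let $Z$ be a random symmetric $n\times n$ matrix with $\|Z\|\le R$ always and $\mathbb EZ^2\preceq R\cdot I$. If $k\ge250R\ell$, then the average of $k$ independent copies of $Z$ is within $1/10$ of $\mathbb EZ$ in operator norm, except with probability $2ne^{-\ell}$.*

Indeed, by [19, Theorem 1.4], independent centered symmetric matrices $X_i$ with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$ satisfy
$$\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|\ge s\Big)\le2n\exp\Big(\dfrac{-s^2}{2\sigma^2+2bs/3}\Big).$$
Take $X_i=Z_i-\mathbb EZ$, $b=2R$, $\sigma^2=kR$ and $s=k/10$.

**Fact 2 (Hypercontractivity).** *If $f$ is a polynomial of degree at most $2$ in independent uniform signs and $\ell\ge2$, then $|f|\le e\ell\,(\mathbb Ef^2)^{1/2}$ except with probability $e^{-\ell}$.*

This is Markov's inequality applied to Bonami's bound $(\mathbb E|f|^\ell)^{1/\ell}\le(\ell-1)(\mathbb Ef^2)^{1/2}$; see [5] and [16, Theorem 9.21].

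## 4 Inverting Linear Matrix Maps

We analyze the same semidefinite program as [4].

**Algorithm 1 (Trace minimization).**

**Given:** symmetric matrices $Q_1,\dots,Q_m$ and the values $y_i=x^\top Q_ix$.

**Operation:** minimize $\operatorname{tr}X$ subject to $X\succeq0$ and $\langle Q_i,X\rangle=y_i$ for all $i$. Round each entry of $X$ to the nearest integer, and factor the result as $\hat x\hat x^\top$. Output $\pm\hat x$.

Section 4.1 proves a recovery theorem for incoherent measurements. Section 4.2 shows that nice distributions supply such measurements.

### 4.1 Incoherent measurements

**Definition 2 (Incoherence).** *Let $u\in\mathbb R^n$ be a unit vector. A random symmetric matrix $Q$ is* $B$-incoherent for $u$ *if*

1. $\mathbb EQ^2\preceq nI$ *and* $\frac15I\preceq\mathbb E(Qu)(Qu)^\top\preceq I$;
2. $\|Q\|\le Bn$ *and* $\|Qu\|\le B\sqrt n$ *always;*
3. *there is a real function $w$ with $|w(Q)|\le B$ always and* $\|\mathbb E[w(Q)Q]-uu^\top\|\le7/n$.

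**Theorem 2.** *Let $n\ge10^4$, let $x\ne0$, and let $Q$ be $B$-incoherent for $u=x/\|x\|$. Let $Q_1,\dots,Q_{2k}$ be independent copies of $Q$, where $k\ge10^4B^2n\ell$ and $\ell\ge1$. With probability at least $1-6ne^{-\ell}$, every symmetric $X$ with $\langle Q_i,X\rangle=x^\top Q_ix$ for all $i$ satisfies*
$$\|X-xx^\top\|_F\le10\sqrt n\,\big(\|X\|_*-\|x\|^2\big).\tag{1}$$

*Proof.* Let $\mathcal W$ be the span of $Q_1,\dots,Q_{2k}$. We use Fact 1 three times, always with $R=40B^2n$.

**The first batch: a right inverse.** Each of the matrices $Z=(Qu)(Qu)^\top$ and $Z=Q^2/n$ satisfies $0\preceq Z\preceq RI$ and $\mathbb EZ\preceq I$. Hence $\mathbb EZ^2\preceq R\,\mathbb EZ\preceq RI$. By Fact 1, except with probability $4ne^{-\ell}$,
$$\frac1k\sum_{i\le k}(Q_iu)(Q_iu)^\top\succeq\frac1{10}I\qquad\text{and}\qquad\frac1k\sum_{i\le k}Q_i^2\preceq\frac{11}{10}\,nI .$$
Fix $Q_1,\dots,Q_k$ with these properties.

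For $v\in\mathbb R^n$, let $G_v$ be the $n\times k$ matrix with columns $Q_1v,\dots,Q_kv$. Put $\Lambda=G_u^\top(G_uG_u^\top)^{-1}$. Then $G_u\Lambda=I$ and $\|\Lambda\|^2=\|(G_uG_u^\top)^{-1}\|\le10/k$. Define the linear map
$$L(z)=\sum_{i\le k}(\Lambda z)_i\,Q_i\ \in\mathcal W .$$
We have $L(z)v=G_v\Lambda z$, and for every unit vector $v$,
$$\|G_v\Lambda\|_F^2\le\|\Lambda\|^2\sum_{i\le k}\|Q_iv\|^2\le16n.\tag{2}$$
It follows that
$$L(z)u=z,\qquad\|L(z)\|\le4\sqrt n\,\|z\|,\qquad\mathbb E\,L(Qu)^2\preceq16nI,\tag{3}$$
where the expectation is over a fresh copy of $Q$. The last bound holds because $\mathbb E(Qu)(Qu)^\top\preceq I$, which gives
$$v^\top\,\mathbb E[L(Qu)^2]\,v=\mathbb E\|G_v\Lambda\,Qu\|^2\le\|G_v\Lambda\|_F^2 .$$

**The second batch: a certificate.** For symmetric $M$ put $\Phi(M)=M-L(Mu)$. The map $\Phi$ is linear, and $\Phi(M)u=0$ by (3). Therefore
$$Y=L(u)+\frac1k\sum_{i=k+1}^{2k}w(Q_i)\,\Phi(Q_i)$$
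lies in $\mathcal W$ and satisfies $Yu=u$.

The summands are independent copies of $Z=w(Q)\Phi(Q)$. We use (3), together with the inequality $(M-M')^2\preceq2M^2+2M'^2$ for symmetric matrices, to get
$$\|Z\|\le B\big(Bn+4\sqrt n\cdot B\sqrt n\big)\le R,\qquad\mathbb EZ^2\preceq2B^2\big(\mathbb EQ^2+\mathbb EL(Qu)^2\big)\preceq34B^2nI\preceq RI .$$
Write $\mathbb E[w(Q)Q]=uu^\top+\Delta$. Since $\Phi(uu^\top)=uu^\top-L(u)$, we have
$$L(u)+\mathbb EZ=uu^\top+\Phi(\Delta),\qquad\|\Phi(\Delta)\|\le(1+4\sqrt n)\cdot\frac7n\le\frac25 .$$
By Fact 1, $\|Y-uu^\top\|\le\frac1{10}+\frac25=\frac12$ except with probability $2ne^{-\ell}$.

**From the certificate to recovery.** Let $X$ satisfy the equations, so that $H=X-xx^\top$ is orthogonal to $\mathcal W$. Put $P=I-uu^\top$, and split $H=T+N$ with $N=PHP=PXP$. Then $PTP=0$. Note that a symmetric matrix $M$ with $Mu=0$ equals $PMP$, and so is orthogonal to $T$.

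We first bound $N$. Since $(Y-uu^\top)u=0$,
$$0=\langle Y,H\rangle=u^\top Hu+\langle Y-uu^\top,N\rangle\le u^\top Hu+\tfrac12\|N\|_* .$$
The matrix $uu^\top+\operatorname{sign}(N)$ has operator norm at most $1$. Pairing it with $X$ gives
$$\|X\|_*\ge\|x\|^2+u^\top Hu+\|N\|_*\ge\|x\|^2+\tfrac12\|N\|_* .\tag{4}$$

Next we bound $T$. Take $M=L(Tu)\in\mathcal W$. Then $(M-T)u=0$, so $M-T$ is orthogonal to $T$. Since $\langle M,H\rangle=0$,
$$\|T\|_F^2=\langle M,T\rangle=-\langle M,N\rangle\le4\sqrt n\,\|Tu\|\,\|N\|_*\le4\sqrt n\,\|T\|_F\,\|N\|_* .$$
Hence $\|H\|_F\le(4\sqrt n+1)\|N\|_*\le5\sqrt n\,\|N\|_*$. Combining this with (4) proves (1). ∎

### 4.2 Nice distributions

*Proof (of Theorem 1).* Set
$$\ell=2(\ln n)^2,\qquad D=\sqrt{2C},\qquad B=33D\ell,\qquad k=\lceil10^4B^2n\ell\rceil .$$
For a suitable $K$ we have $m\ge4k$.

**Centering.** As in [4], pair up the first $4k$ samples and form the $2k$ independent polynomials $(q_{2j-1}-q_{2j})/\sqrt2$. Let $q$ denote one of these and $Q$ its matrix. The coefficients of $q$ are uncorrelated, with mean $0$ and variance $1$. Each original sample is within $\sqrt C\,n$ of its mean, so $\|q\|\le Dn$ always.

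**Incoherence part one: second moments.** For symmetric $M$ we have $\langle Q,M\rangle=\sum_{i\le j}q_{ij}M_{ij}$. So $\mathbb E\langle Q,M\rangle^2=\sum_{i\le j}M_{ij}^2$, which lies between $\frac12\|M\|_F^2$ and $\|M\|_F^2$.

For unit vectors $u,v$, take $M=\frac12(uv^\top+vu^\top)$. Then $\langle Q,M\rangle=v^\top Qu$ and $\frac12\le\|M\|_F^2\le1$. Thus, for every unit vector $u$,
$$\tfrac14I\preceq\mathbb E(Qu)(Qu)^\top\preceq I .\tag{5}$$
Taking traces gives $\mathbb E\|Qu\|^2\le n$ for every such $u$, which means $\mathbb EQ^2\preceq nI$.

Define the weight $w(Q)=2\sum_{i<j}q_{ij}u_iu_j$. Then $|w(Q)|\le2Dn$ by Cauchy–Schwarz, and an entrywise computation gives
$$\mathbb E[w(Q)Q]=uu^\top-\operatorname{diag}(u_1^2,\dots,u_n^2).\tag{6}$$

**Incoherence part two: a typical $x$.** Call $x$ *flat* if $\|x\|^2\ge nt^2/6$. In that case $u=x/\|x\|$ has $u_i^2\le6/n$ for all $i$. The variables $x_i^2/t^2$ are independent, lie in $[0,1]$, and have mean at least $1/3$. By Hoeffding's inequality, $x$ is flat except with probability $e^{-n/18}$.

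Call $Q$ *tame for $x$* if $|w(Q)|\le B$ and $\|Qu\|\le B\sqrt n$. Fix $Q$ and the magnitudes $|x_1|,\dots,|x_n|$ of a flat vector, and let the signs of $x$ be random. Then $w(Q)$ and the coordinates of $Qu$ are polynomials of degree at most $2$ in the signs, and
$$\mathbb E\,w(Q)^2=4\sum_{i<j}q_{ij}^2u_i^2u_j^2\le(12D)^2,\qquad\sum_i\mathbb E\,(Qu)_i^2\le\frac6n\|Q\|_F^2\le6D^2n .$$
Apply Fact 2 to these $n+1$ polynomials. Since $12e<33$, the matrix $Q$ is tame except with probability $(n+1)e^{-\ell}$ over the signs.

Now average over $Q$ and the magnitudes, and use Markov's inequality. Except with probability $e^{-n/18}+n^4(n+1)e^{-\ell}$ over $x$, the vector $x$ is flat and
$$\mathbb P_Q(Q\text{ is not tame for }x)\le n^{-4}.$$

Fix such an $x$. Let $Q'=Q$ when $Q$ is tame and $Q'=0$ otherwise. Replacing $Q$ by $Q'$ preserves the upper bounds on $\mathbb EQ^2$ and in (5). It changes the expectations in (5) and (6) by at most $2D^2n^2\cdot n^{-4}$ in operator norm. The diagonal term in (6) has norm at most $6/n$, and $\|Q'\|\le Dn\le Bn$. So for large $n$, the matrix $Q'$ is $B$-incoherent for $u$.

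**From incoherence to recovery.** The $2k$ independent copies of $Q'$ lie in the span of the original matrices $Q_1,\dots,Q_m$. Any solution of the original equations therefore solves theirs as well. (Centering and truncation occur only in the analysis.) By Theorem 2, inequality (1) holds for every symmetric solution $X$ of the original equations, except with total probability
$$e^{-n/18}+n^4(n+1)e^{-\ell}+6ne^{-\ell}\le n^{-\log n}$$
for large $n$, whether $\log$ has base $2$ or $e$. For $X\succeq0$ we have $\|X\|_*=\operatorname{tr}X$. So (1) shows that $xx^\top$ is the unique optimum of the program in Algorithm 1.

**Running time.** Inequality (1) also shows that finite precision suffices. Let $\varepsilon=n^{-2}$. Compute the affine space of symmetric solutions by Gaussian elimination, and consider its convex subset defined by $X\succeq-\varepsilon I$ and $\|X\|_F\le2^n$. Within the affine space, this set contains the ball of radius $\varepsilon$ around $xx^\top$. The ellipsoid method [12] therefore finds a point $X$ of the set with $\operatorname{tr}X\le\|x\|^2+\varepsilon$, in time polynomial in the input length. For this point,
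$$\|X\|_*\le\operatorname{tr}X+2n\varepsilon\le\|x\|^2+3/n,$$
so (1) gives $\|X-xx^\top\|_F\le30/\sqrt n<1/2$. Rounding the entries yields $xx^\top$ exactly. Dividing a nonzero column by the square root of its diagonal entry yields $x$ or $-x$. ∎

## References

1. Agrawal, S.: New methods for indistinguishability obfuscation: Bootstrapping and instantiation. Cryptology ePrint Archive 2018/633 (2018)
2. Ananth, P., Jain, A., Sahai, A.: Indistinguishability obfuscation without multilinear maps: iO from LWE, bilinear maps, and weak pseudorandomness. Cryptology ePrint Archive 2018/615 (2018)
3. Bandeira, A.S., Singer, A., Strohmer, T.: Mathematics of Data Science. arXiv:2607.11938 (2026)
4. Barak, B., Hopkins, S.B., Jain, A., Kothari, P., Sahai, A.: Sum-of-squares meets program obfuscation, revisited. In: EUROCRYPT (2019). Cryptology ePrint Archive 2018/1237
5. Bonami, A.: Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier **20**(2), 335–402 (1970)
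6. Candès, E.J., Li, X., Ma, Y., Wright, J.: Robust principal component analysis? J. ACM **58**(3) (2011)
7. Candès, E.J., Recht, B.: Exact matrix completion via convex optimization. Found. Comput. Math. **9**(6), 717–772 (2009)
8. Candès, E.J., Tao, T.: The power of convex relaxation: Near-optimal matrix completion. IEEE Trans. Inform. Theory **56**(5), 2053–2080 (2010)
9. Ding, L., Chen, Y.: Leave-one-out approach for matrix completion: Primal and dual analysis. IEEE Trans. Inform. Theory **66**(11) (2020)
10. Fuchs, T., Gross, D., Jung, P., Krahmer, F., Kueng, R., Stöger, D.: Proof methods for robust low-rank matrix recovery. arXiv:2106.04382 (2021)
11. Gross, D.: Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inform. Theory **57**(3), 1548–1566 (2011)
12. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
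13. Hariri, E.: Optimal matrix completion. arXiv:2611.40571 (2026)
14. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)
15. Lin, H., Matt, C.: Pseudo flawed-smudging generators and their application to indistinguishability obfuscation. Cryptology ePrint Archive 2018/646 (2018)
16. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
17. Recht, B.: A simpler approach to matrix completion. J. Mach. Learn. Res. **12**, 3413–3430 (2011)
18. Recht, B., Fazel, M., Parrilo, P.A.: Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Rev. **52**(3), 471–501 (2010)
19. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**(4), 389–434 (2012)
20. Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., Zhou, B.: Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894 (2026)
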